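# No Short List of Good Orders: How Many Data Permutations It Takes to Beat Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

On a smooth non-convex average of $n$ losses, SGD with gradient balancing (GraB) finds an $\epsilon$-stationary point in $\tilde O(\epsilon^{-3})$ steps, compared with $O(\sqrt n\,\epsilon^{-3})$ for random reshuffling. GraB builds a new permutation in every epoch, and its authors asked whether one good permutation could be kept instead. We determine what SGD can achieve with any number $R$ of distinct permutations, when it may switch among them freely. For small $\epsilon$, and up to logarithmic factors, the optimal number of steps is
$$\Big(\frac{n}{\sqrt R}+\sqrt{\frac{n}{\log 2R}}+1\Big)\,\epsilon^{-3}.$$
Thus about $n$ permutations are needed to match the guarantee of random reshuffling, polynomially many cannot improve it by a polynomial factor, and GraB's rate requires $\exp(\tilde\Omega(n))$ of them. The lower bounds allow a different step size in each epoch and apply to every iterate. They hold even when the permutations are chosen with full knowledge of the objective, at accuracies polynomial in $n$ and $R$.

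## 1 Introduction

A model is usually trained by minimizing an average $f=\frac1n\sum_{i=1}^n f_i$ of per-example losses $f_i:\mathbb R^d\to\mathbb R$. In epoch $k$, SGD picks a permutation $\sigma_k$ and a step size $\alpha_k$, and runs
$$w_k^{(t)}=w_k^{(t-1)}-\alpha_k\nabla f_{\sigma_k(t)}\big(w_k^{(t-1)}\big),\qquad t=1,\dots,n,\tag{1}$$
where $w_k^{(0)}=w_k$ and $w_{k+1}=w_k^{(n)}$.

Let $L$ be the smoothness, $\varsigma$ the gradient error and $F$ the initial gap, and put $T_0=\varsigma LF/\epsilon^3$. For small $\epsilon$, arbitrary orders reach gradient norm $\epsilon$ in $O(nT_0)$ steps, and Random Reshuffling (RR) does so in $O(\sqrt n\,T_0)$ steps (Mishchenko et al., 2020). Lu, Guo and De Sa (2022) obtained $\tilde O(T_0)$ by *herding*, which orders the examples so that prefix sums of the gradient errors stay small.

Their algorithm, GraB, recomputes the order in every epoch. In an ablation study they asked whether a fixed permutation could outperform RR. Reusing GraB's last order did as well as GraB on a convex task, but not on a non-convex one. A natural remedy is to keep a small collection of good orders and pick one in each epoch. This leads to the question:

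<p align="center"><i>How many different permutations does SGD need in order to beat Random Reshuffling?</i></p>

Bounds for a fixed order do not answer this, because errors from different orders can cancel. Alternating an order with its reverse already improves the rate on quadratics (Rajput et al., 2022).

In this paper we show that $R$ permutations give complexity $\tilde\Theta(H_RT_0)$, where
$$H_R=\frac{n}{\sqrt R}+\sqrt{\frac{n}{\log 2R}}+1 .$$
The contributions are as follows.

- We show that one collection of $R$ permutations, independent of the objective, attains this complexity (Section 3).
- We prove a converse to the herding analysis: vectors that a collection herds badly yield an objective on which it is slow. This gives the lower bound $\Omega(H_RT_0)$ in dimension four for every collection fixed in advance (Section 4).
- We construct single objectives that are hard for all collections of size $R$ at once, losing at most a factor $\sqrt{\log n}$ (Section 5).

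## 2 Related Work

Safran and Shamir (2020) prove lower bounds for RR, Shuffle Once and an adversarial fixed order on quadratics. The closest lower bounds are those of Rajput et al. (2022) and Cha et al. (2023), which cover arbitrary permutation sequences. The latter match GraB's rate under strong convexity or the PL condition. Both use constant step sizes, and neither depends on how many orders are used. Emmanouilidis (2027) surveys these results.

On the positive side, one order herded at the optimum gives GraB's rate when the components are strongly convex (Kim et al., 2025, Theorem 3.7). Li et al. (2025) prove a non-convex analogue under the assumption that the iterates barely move. Without that assumption, the fixed-order bound of Koloskova et al. (2024) has leading term $nT_0$.

Our proofs borrow several ideas. The upper bound uses the reordering inequality of Chobanyan (1994) and Harvey and Samadi (2014), which also underlies GraB. The hard objective combines a long slope, as in Drori and Shamir (2020), with the view that SGD descends a noise-averaged loss (Kleinberg et al., 2018). Lemma 3 is a bounded variant of Ball's (2001) complex plank theorem, proved by maximizing a product as in Ortega-Moreno (2021). Iterates that record the examples they have seen appear in the non-smooth convex bounds of Koren et al. (2022). Our record uses the superimposed codes of Kautz and Singleton (1964).

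## 3 Herding from a Library

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $c,C$ denote positive absolute constants.

**Assumption 1 (Smoothness).** $\|\nabla f_i(w)-\nabla f_i(v)\|\le L\|w-v\|_\infty$ for all $i,w,v$.

**Assumption 2 (Bounded Gradient Error).** $\|\nabla f_i(w)-\nabla f(w)\|\le\varsigma$ for all $i,w$.

**Assumption 3 (Initial Gap).** $w_1=0$ and $f(0)-\inf f\le F$.

**Remarks on the assumptions.** These are the assumptions of Lu et al., with their three smoothness constants bounded by one number. An *objective* is a finite sum satisfying all three. Our lower bounds concern the regime
$$\varsigma/\epsilon\ge Cn,\qquad Q:=\frac{LF}{\varsigma\epsilon}\ge C.\tag{2}$$
The first condition says that $T_0$ dominates the term $nLF/\epsilon^2$ in GraB's guarantee.

**Libraries.** A *library* is a set $\Pi$ of permutations. A *run* is a trajectory of (1) with arbitrary step sizes $\alpha_k\in[0,1/L]$. It *uses* $\Pi$ if every $\sigma_k$ lies in $\Pi$. We write $T$ for the number of steps until some iterate, possibly inside an epoch, has $\|\nabla f\|\le\epsilon$.

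For vectors $z=(z_1,\dots,z_n)$ and an order $\sigma$, let
$$S_t=\sum_{r\le t}z_{\sigma(r)},\qquad h(\sigma,z)=\max_t\|S_t\|_\infty .$$
Call $z$ *admissible* if $\sum_i z_i=0$ and every $\|z_i\|\le1$. A library has *herding bound* $H$ if, for every admissible $z$ in $\mathbb R^d$, it contains an order with $h(\sigma,z)\le H$.

> **Algorithm 1: SGD with a library $\Pi$ of herding bound $H$.**
> Set $\alpha=\frac1{8L}\min\{\frac1n,\frac{\epsilon}{H\varsigma}\}$. In epoch $k$:
> 1. Compute $z_i=\nabla f_i(w_k)-\nabla f(w_k)$.
> 2. Choose $\sigma_k\in\Pi$ minimizing $h(\sigma_k,z)$.
> 3. Run (1) with step size $\alpha$.

Let $A\ge1$ be a balancing bound: any sequence of at most $n$ vectors in the unit ball of $\mathbb R^d$ can be signed so that all signed prefix sums have $\ell_\infty$ norm at most $A$. One may take $A=2d$ (Bárány and Grinberg, 1981) or $A=O(\log nd)$ (Alweiss et al., 2021).

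**Theorem 1.** *For all $n,d,R$, there is a library of at most $R$ permutations with herding bound*
$$H=\frac{7n}{\sqrt{\min\{R,n\}}}.$$
*If $R\ge(2nd)^4$, there is one with $H=CA\big(1+\sqrt{n/\log R}\big)$. With a library of herding bound $H$, Algorithm 1 satisfies $T\le16\max\{HT_0,\ nLF/\epsilon^2\}$ on every objective.*

Algorithm 1 uses fresh gradients and exhaustive search, since our concern is the number of permutations. The same search can serve as the herding subroutine in the stale-gradient Algorithm 2 of Lu et al.

**Table 1.** Optimal complexity by library size, up to logarithmic factors.

| Number of permutations | $T/T_0$ | Same guarantee as |
|---|---|---|
| $R=O(1)$ | $n$ | a worst-case order |
| $R\le n$ | $n/\sqrt R$ | |
| $n\le R\le\mathrm{poly}(n)$ | $\sqrt n$ | RR |
| $R=\exp(n^\gamma)$, $0<\gamma<1$ | $n^{(1-\gamma)/2}$ | |
| $R\ge e^n$ | $1$ | GraB |

## 4 Making Herding Necessary with Gates

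We now turn a failure of herding into slow convergence.

**Patterns.** A *pattern* is an admissible family $z$ in $\mathbb R^D$ with every $\|z_i\|\ge1/4$. It *$H$-defeats* an order if every set $I\subseteq\{0,\dots,n-1\}$ with $|I|\ge0.95n$ contains $s,t$ such that $\|S_t-S_s\|>H$. Such a set always contains two consecutive times, so every pattern $\frac15$-defeats every order.

**The corridor.** Fix a smooth nondecreasing $g$ with $g=0$ on $(-\infty,1]$, $g=1$ on $[2,\infty)$ and $g'\le2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[0,1]$ and equal to $1$ on $[\frac14,\frac34]$.

Divide $[0,U]$ into $N$ *cells* of length $\ell$, and give cell $j$ a pattern $z^j$. For a noise level $\rho$, set
$$\chi_j(u)=\chi(u/\ell-j+1),\qquad \kappa(q)=\big(1-g(\|q\|/\rho)\big)q,\qquad \psi(u)=\int_0^u\big(1-g(s-U+1)\big)ds .$$
For $(u,q)\in\mathbb R\times\mathbb R^D$, define
$$\begin{aligned}
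f^0(u,q)&=-\psi(u)+120\big(\sqrt{1+\|q\|^2}-1\big)+40\,g(\|q\|)\sin u,\\
f_i(u,q)&=f^0(u,q)+\rho\sum_{j=1}^N\chi_j(u)\,\langle z_i^j,\kappa(q)\rangle .
\end{aligned}\tag{3}$$

The average $f^0$ has a narrow channel around $q=0$ that slopes down until $u=U$. Outside the channel the surface is corrugated. The gradient errors move $q$ along the prefix sums of the current pattern. If these sums are spread out and the step size is large, the iterate spends a constant fraction of the epoch outside the channel.

On the uphill stretches of the corrugation, which we call gates, this pushes $u$ backward. The push has the same sign for every order, so alternating orders cannot cancel it.

**Theorem 2.** *Assume (2). For every library of at most $R$ permutations, there is an objective on $\mathbb R^4$ on which every run using that library has*
$$T\ge c\,H_R\,T_0 .$$

**Comparison with the upper bound.** In each fixed dimension $d\ge4$, Theorems 1 and 2 agree up to a constant when $R\le n$ or $R\ge(2nd)^4$. In between they agree up to $O(\sqrt{\log n})$. In particular:

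- $\Theta(n)$ stored permutations are necessary and sufficient to recover the guarantee of RR.
- Reordering $B\ge2$ internally fixed batches gives $R\le B!$, so it costs $\Omega\big(\sqrt{n/(B\log B)}\,T_0\big)$.
- Taking $R=n!$ shows that GraB's leading non-convex term is optimal up to logarithms, over all orders and per-epoch step sizes.

## 5 Libraries Tailored to the Objective

In Theorem 2 the objective depends on the library. The ablation study of Lu et al. goes the other way, choosing the order after training on the objective. The next two theorems cover this case, and with it every randomized or adaptive way of building a library.

**Changing the pattern.** One order can herd only a few of many independent random patterns. Placing such patterns along the corridor gives the following.

**Theorem 3.** *Assume (2). For every $R$, there is one objective on $\mathbb R^2$ on which every run with at most $R$ distinct permutations has*
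$$T\ge c\Big(1+\min\Big\{\sqrt{\frac n{\log 2R}},\ \sqrt{\frac{Q}{R\log n}}\Big\}\Big)T_0 .$$

The minimum has the order of its first entry once $Q\ge Rn\log n$. Some condition relating $Q$ to $R$ is unavoidable, since $K$ epochs of GraB use at most $K$ permutations.

**Learning the library.** To obtain the term $n/\sqrt R$, we let the objective learn the library during training. Extra coordinates record which sets have occurred as prefixes of an epoch, and this record selects the pattern. The record changes only polynomially many times. While it is unchanged, every order used with a large step size is already defeated.

**Theorem 4.** *Assume (2), $R\le n$ and $Q\ge Cn^{16}\log(LF/\epsilon^2)$. There is one objective in dimension $O(n^5)$ on which every run with at most $R$ distinct permutations has*
$$T\ge c\,\frac{n}{\sqrt{R\log n}}\,T_0 .$$

**The value of knowing the objective.** Suppose $Q$ meets both conditions above. Then Theorems 3 and 4 give $T\ge cH_RT_0/\sqrt{\log n}$ for every $R$. So in the worst case, the best tailored library improves on the universal library of Theorem 1 only by logarithmic factors. Any bounded collection, such as GraB's final order together with its reverse, is nearly as slow as a worst-case order.

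## 6 Conclusion

The number of available permutations determines the non-convex complexity of SGD, with fixed orders, RR and GraB as three points on one curve. GraB's advantage cannot be stored in a short list of orders, however they are selected.

Some questions remain. We have not removed the logarithmic gaps or optimized the powers of $n$ in Theorem 4. The third derivatives of our objectives grow as $\epsilon\to0$, so the bounds do not cover a fixed Hessian Lipschitz constant.

## Appendix A: Theoretical Analysis

We first collect the conventions shared by the lower bounds.

**Properties of the corridor.** We require $\rho\ge C_0n$ and $\ell\ge C_0\rho$, for a large absolute constant $C_0\ge6400$.

The map $\kappa$ is the identity on $\|q\|\le\rho$. It satisfies $\|\kappa\|\le2\rho$, its Jacobian has norm at most $5$, and its second derivative has norm $O(1/\rho)$. Hence each $f_i$ in (3) has Hessian of operator norm $O(1)$, gradient error $O(\rho)$, and $|\partial_uf_i|\le\rho$. In the middle half of a cell, $|\partial_uf_i|\le41$.

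The average of the $f_i$ is $f^0$, whose initial gap is at most $U+41$. If $\|q\|\ge1$, its radial derivative in $q$ is at least $120/\sqrt2-80>1$. If $\|q\|\le1$ and $u\le U$, then $\partial_uf^0=-1$. So, for an absolute constant $C_1\ge1000$:

> **(P)** Assumptions 1–3 hold with constants $L_0=C_1\sqrt D$, $C_1\rho$ and $C_1U$, and $\|\nabla f\|\ge\frac12$ whenever $u\le U$.

**Rescaling.** Given (P), set
$$\rho=\frac{\varsigma}{3C_1\epsilon},\qquad U=\frac{LF}{9C_1L_0\epsilon^2},\qquad \tilde f_i(w)=\frac{9\epsilon^2L_0}{L}\,f_i\Big(\frac{Lw}{3\epsilon L_0}\Big).$$
The $\tilde f_i$ satisfy Assumptions 1–3 with constants $L,\varsigma,F$. A run on them corresponds to a run on the $f_i$ with step sizes at most $1/L_0\le10^{-3}$, and it cannot reach gradient norm $\epsilon$ until $u>U$. Moreover,
$$U\rho=\Theta(T_0/\sqrt D),\qquad U/\rho=\Theta(Q/\sqrt D).\tag{4}$$
Under (2), the requirements on $\rho$ and $\ell=U/N$ therefore hold if $Q\ge CN\sqrt D$. From now on, in the lower bounds, we work with the unscaled $f_i$ and count the steps needed to reach $u\ge U$.

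**Crossings.** Let $[a,b]$ lie in the middle quarter of a cell. Let $t_1$ be the first time that $u\ge b$, and $t_0$ the last earlier time that $u\le a$. The *crossing* of $[a,b]$ consists of the steps starting at times strictly between $t_0$ and $t_1$. All of these start with $u\in(a,b)$.

The step at $t_0$ moves $u$ by at most $\rho\le\ell/8$. It therefore starts in the middle half of the cell, and so in fact moves $u$ by at most $0.041$. Thus the crossing advances $u$ by at least $b-a-0.1$.

A *gate* is an interval $[2\pi k-1,2\pi k+1]$, with $k$ an integer, in the middle quarter of a cell. Each cell has at least $\ell/30$ gates, and crossings of different gates are disjoint.

### A.1 Proof of Theorem 1

*Small libraries.* We may assume $R\le n$. Draw $R$ independent uniform permutations. On centered scalar families $x\in\mathbb R^n$, define the seminorm
$$\mathcal N(x)=\Big(\sum_\sigma h(\sigma,x)^2\Big)^{1/2}.$$
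For a fixed unit $x$, Lemma 1(a) gives $\Pr[\mathcal N(x)^2>12n]\le3^Re^{-3n}$. The centered unit sphere has a $\frac12$-net of size at most $5^n$, and $15<e^3$. So for some draw the bound holds on the whole net, which gives $\mathcal N(x)^2\le48n\|x\|^2$ for every centered $x$.

Summing over the coordinates of an admissible $z$, we get $\sum_\sigma\max_t\|S_t\|^2\le48n^2$. One of the $R$ orders therefore has $h(\sigma,z)\le7n/\sqrt R$.

*Large libraries.* Let $J\ge0$ be the largest integer with $2^J\le\min\{n,\frac18\log_2R\}$. There is a set of at most $(2n)^{nd}$ admissible families that approximates every admissible family within $1/n$ in each entry. This approximation changes $h$ by at most $1$.

By Lemma 1(b), a uniform order achieves $h\le7A\sqrt{n/2^J}$ on a given family with probability at least $16^{-2^J}\ge R^{-1/2}$. The probability that $R$ independent orders all fail on some family in the set is at most $(2n)^{nd}e^{-\sqrt R}<1$. So some library has herding bound $1+7A\sqrt{n/2^J}$, as required.

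*Convergence.* Suppose $G=\|\nabla f(w_k)\|>\epsilon$, and let $\Delta=\max_t\|w_k^{(t)}-w_k\|_\infty$. Then
$$\Delta\le\alpha H\varsigma+\alpha nG+\alpha nL\Delta ,$$
so $L\Delta\le2G/7$. Hence $w_{k+1}=w_k-\alpha n(\nabla f(w_k)+e)$ with $\|e\|\le2G/7$. By smoothness,
$$f(w_k)-f(w_{k+1})\ge\alpha nG^2\Big(\frac57-\frac1{16}\cdot\frac{81}{49}\Big)\ge\frac{\alpha n\epsilon^2}2 .$$
Summing over epochs gives $T\le2F/(\alpha\epsilon^2)$. ∎

### A.2 Proof of Theorem 2

Each term of $H_R$ is supplied by a pattern in dimension at most $3$ that defeats the whole library.

- Lemma 3 gives $H=n/(400\sqrt R)$.
- Lemma 4 and a union bound give $H=\sqrt{n/(2200\log4R)}$, provided this is at least $1$.
- Any pattern gives $H=1/5$.

The best of these has $H\ge cH_R$. Use it in (3) with $N=1$ and $D=3$, padding with zeros if needed. By Lemma 2, each of the at least $U/30$ gates takes at least $\rho H/5$ steps. Equation (4) finishes the proof. ∎

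### A.3 Proof of Theorem 3

Let $H$ be a sufficiently small constant times the minimum in the statement. If $H<1$, use one scalar pattern and the value $1/5$, as in A.2.

Otherwise, set $s=\lceil6600H^2\log n\rceil$ and $N=2Rs$. The choice of $H$ ensures both $Q\ge CN$ and $4eR\le\exp(n/(4400H^2))$. Draw $N$ independent patterns from Lemma 4. The probability that some permutation escapes $H$-defeat by $s$ of them is at most
$$n!\binom Ns\Big(2e^{-n/(2200H^2)}\Big)^s\le n^n\Big(4eR\,e^{-n/(2200H^2)}\Big)^s\le n^ne^{-ns/(4400H^2)}<1 .$$
Fix patterns for which no permutation does so, and use them in (3) with $D=1$.

For any $R$ permutations, at least $N-Rs=N/2$ cells have a pattern that defeats all of them. These cells contain at least $U/60$ gates. Lemma 2 gives $T\ge U\rho H/300$, and (4) applies. ∎

### A.4 Proof of Theorem 4

Put $H=n/(400\sqrt R)$, and take $D=O(\log n)$ from Lemma 5. Set
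$$M=3n^5,\quad N=4M,\quad \Gamma=M\rho,\quad \alpha_*=\frac5{\rho H},\quad \eta=\frac1U,\quad \nu=U^{-6}.$$
By (4) and the hypothesis on $Q$, we have $\ell\ge3200M\Gamma\log U$ and $10\eta\le\alpha_*\le1$.

**Step 1: a code for prefixes.** For $P\subseteq[n]$, write $a_P=\mathbf 1_P-\frac{|P|}n\mathbf 1$. The *prefix sets* of $\sigma$ are $\{\sigma(1),\dots,\sigma(t)\}$ for $1\le t<n$. The orders of the run have at most $(n-1)R<n^2$ prefix sets in total.

Assign to each nonempty proper $P\subset[n]$ a signature $\Sigma_P\subseteq[M]$, so that no signature lies in the union of fewer than $n^2$ others. To see that this is possible, include each element in each signature independently with probability $n^{-2}$. A given element then witnesses a given non-containment with probability at least $1/(en^2)$. The union bound succeeds because $2^{n^3}e^{-3n^3/e}<1$.

For $B\subseteq[M]$, let $\mathcal P(B)=\{P:\Sigma_P\subseteq B\}$. If $|\mathcal P(B)|\le nR$, let $z^B$ be the pattern that Lemma 5 gives for this family. Otherwise let $z^B$ be any pattern. For $y\in\mathbb R^M$, define the convex combination
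$$Z(y)=\sum_{B\subseteq[M]}z^B\prod_{b\in B}g(y_b/\Gamma)\prod_{b\notin B}\big(1-g(y_b/\Gamma)\big).$$
It is admissible. Each $Z_i$ has first partial derivatives of norm at most $4/\Gamma$ and second partial derivatives of norm $O(\Gamma^{-2})$. Also, $\partial_bZ=0$ unless $\Gamma<y_b<2\Gamma$.

**Step 2: the objective.** For $b\in[M]$, let
$$K_b=\{-\alpha a_P:\ \alpha\ge\alpha_*,\ b\in\Sigma_P\}\subset\mathbb R^n.$$
Convolve the indicator of its $2\eta$-neighborhood in $\ell_\infty$ with a product mollifier supported in $[-\eta,\eta]^n$. The result $\phi_b$ takes values in $[0,1]$, equals $1$ within distance $\eta$ of $K_b$, and vanishes beyond distance $3\eta$. Its partial derivatives of order $k\le2$ are $O(U^k)$.

Define the bounded functions
$$V(x)=\int_0^xs\big(1-g(|s|/2)\big)ds,\qquad W(x)=\int_0^x\big(1-g(|s|)\big)ds .$$
Let $\chi_{\rm o}$ and $\chi_{\rm e}$ be the sums of $\chi_j$ over odd and even cells. With new variables $p\in\mathbb R^n$ and $y\in\mathbb R^M$, and with $\bar p$ the mean of the entries of $p$, set
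$$\begin{aligned}f_i={}&f^0(u,q)+\rho\,\chi_{\rm o}(u)\langle Z_i(y),\kappa(q)\rangle+(p_i-\bar p)\\&-\frac\Gamma M\chi_{\rm e}(u)\sum_bV(y_b/\Gamma)-\nu\sum_b\phi_b(p)W(y_b).\end{aligned}$$
The dimension is $1+D+n+M=O(n^5)$. The variable $p$ will track the current prefix set. The last term writes its signature faintly into $y$, and the preceding term amplifies what was written.

We check (P). The last term involves fewer than $U$ variables, and its partial derivatives of order at most two are $O(U^{-3})$. It therefore contributes $O(1)$ to each constant. For the other terms:

- the $(u,q)$ block of the Hessian has operator norm $O(1)$;
- each vector $\partial_{y_b}\nabla_{u,q}f_i$ has norm $O(1/M)$;
- each entry of the $y$ block is $O(1/M^2)$.

So Assumption 1 holds with constant $O(\sqrt D)$. The gradient error is $O(\rho)$ and the initial gap is $O(U)$. Since $\sum_iZ_i=0$, we have $\nabla_qf=\nabla_qf^0$ and $|\partial_uf-\partial_uf^0|=O(\Gamma/\ell)\le\frac12$. This proves (P). The two bounds on $|\partial_uf_i|$ used for crossings also remain valid.

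We may assume that the run reaches $u\ge U$ within $U^2$ steps, since otherwise $T\ge U^2\ge U\rho H$. We consider only the steps up to that time.

**Step 3: reading prefixes.** The term $p_i-\bar p$ contributes zero over each full epoch. The last term of $f_i$ moves $p$ by $O(U^{-4})$ per step in $\ell_\infty$. So when the set $P'$ has been visited in epoch $k$,
$$\|p+\alpha_ka_{P'}\|_\infty\le\eta .$$
If $\alpha_k\ge\alpha_*$ and $P'$ is a prefix set, it follows that $\phi_b(p)=1$ for all $b\in\Sigma_{P'}$.

Conversely, suppose $\phi_b(p)\ne0$. Then $\|\alpha_ka_{P'}-\alpha a_P\|_\infty\le4\eta$ for some $\alpha\ge\alpha_*$ and some $P$ with $b\in\Sigma_P$. For all $i\in P$ and $i'\notin P$,
$$\alpha_k\big(a_{P'}(i)-a_{P'}(i')\big)\ge\alpha-8\eta>0 .$$
This forces $P'=P$. Thus $\phi_b$ is nonzero along the run only if $b$ belongs to the signature of one of the run's prefix sets.

**Step 4: storing them.** Let $\delta=\nu\alpha_*$, so that $U^{-7}\le\delta\le1$. Call $b$ *primed* if $y_b\ge\delta$, and *stored* if $y_b\ge2\Gamma$.

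A nonnegative $y_b$ can decrease only while it lies in $(\Gamma,2\Gamma)$, and then by at most $8\rho^2/\Gamma\le\Gamma/2$ in one step. So $y_b$ stays nonnegative, and being primed and being stored are both permanent. Three further facts hold.

1. If $b$ lies in no signature of a prefix set of the run, then $y_b$ stays at $0$. This follows from Step 3 and $V'(0)=0$.
2. A full epoch with $\alpha_k\ge\alpha_*$ primes every element of the signatures of its prefix sets. Indeed, an unprimed $y_b$ gains at least $\alpha_k\nu$ in a step where $\phi_b=1$.
3. Crossing the middle quarter of an even cell stores every element that was primed beforehand.

For the third fact, note that the step sizes in that crossing sum to at least $(\ell/4-0.1)/41\ge\ell/200$. Until $y_b$ reaches $2\Gamma$, each step multiplies it by at least $1+\alpha_k/(M\Gamma)$. The product of these factors is at least $\exp(\ell/(400M\Gamma))\ge U^8$, and $\delta U^8\ge2\Gamma$.

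**Step 5: counting slow cells.** Let $\tau_j$ be the first time that $u\ge j\ell$. Every crossing in cell $j$ takes place between $\tau_{j-1}$ and $\tau_j$. Call an odd cell $j$ *quiet* if no element becomes stored during $(\tau_{j-1},\tau_{j+1}]$. These windows are disjoint, so at least $M$ of the $2M$ odd cells are quiet.

Fix a quiet cell $j$, and let $B$ be the set stored at time $\tau_{j-1}$. By fact 3, everything primed by time $\tau_j$ is stored by time $\tau_{j+1}$, and hence already belongs to $B$. Therefore $Z(y)=z^B$ throughout $[\tau_{j-1},\tau_j]$.

By fact 1 and the choice of signatures, $\mathcal P(B)$ contains only prefix sets of the run, so $|\mathcal P(B)|\le nR$. By fact 2, any full epoch in this window with $\alpha_k\ge\alpha_*$ has all its prefix sets in $\mathcal P(B)$. Its order is therefore $H$-defeated by $z^B$.

During the gate crossings of this cell, $(u,q)$ moves exactly as in (3) with pattern $z^B$, so Lemma 2 applies. The quiet cells contain at least $M\ell/30=U/120$ gates. Hence $T\ge U\rho H/600$, and (4) gives the theorem. ∎

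### A.5 Technical Lemmas

**Lemma 1.** *Let $\sigma$ be a uniform permutation.*

*(a) If $x\in\mathbb R^n$ is centered and $\|x\|=1$, then $\mathbb E\exp(h(\sigma,x)^2/4)\le3$.*

*(b) If $z$ is admissible and $J\ge0$ is an integer with $2^J\le n$, then $\Pr\big[h(\sigma,z)\le7A\sqrt{n/2^J}\big]\ge16^{-2^J}$.*

*Proof.* Give the positions independent uniform signs $\xi_r$. Form $\sigma'$ by listing the positive positions in order, followed by the negative positions in reverse. Then $\sigma'$ is also uniform.

Put $S_t^\xi=\sum_{r\le t}\xi_rz_{\sigma(r)}$ and $a=\max_t\|S_t^\xi\|_\infty$. Since $z$ is centered, each prefix sum of $\sigma'$ has the form $\pm\frac12(S_t\pm S^\xi_t)$. This gives the reordering inequality
$$h(\sigma',z)\le\tfrac12\big(h(\sigma,z)+a\big).\tag{5}$$
Because $\sigma$ and $\sigma'$ have the same law, $\mathbb E\varphi(h)\le\mathbb E\varphi(a)$ for every convex nondecreasing $\varphi$ on $[0,\infty)$.

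(a) The maximal Hoeffding inequality gives $\Pr[a\ge r]\le2e^{-r^2/2}$. Integrating, $\mathbb Ee^{a^2/4}\le3$.

(b) Doob's inequality gives $\mathbb Eh^2\le\mathbb Ea^2\le4n$, so $h\le3\sqrt n$ with probability at least $\frac12$. Now reorder $J$ times with fresh signs.

In round $j$, split the positions into $2^j$ consecutive chunks of length at most $2n/2^j$. By Kolmogorov's inequality, the signed prefix sums within a chunk all have norm at most $2\sqrt{n/2^j}$ with probability at least $\frac12$. These events are independent and are unchanged by flipping all the signs of a chunk. When they all hold, at least one of the $2^{2^j}$ choices of flips balances the chunk totals as in the definition of $A$. So, conditionally on the earlier rounds,
$$\Pr\big[a\le4A\sqrt{n/2^j}\big]\ge4^{-2^j}.$$

Since $(7\sqrt2+4)/2<7$, induction with (5) gives $h\le7A\sqrt{n/2^j}$ after $j$ successful rounds. The overall success probability is at least $\frac12\prod_{j=1}^J4^{-2^j}\ge16^{-2^J}$, and the final permutation is uniform. ∎

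**Lemma 2.** *Consider the crossing of a gate in a cell with pattern $z$, and let $\alpha_*=5/(\rho H)$. Suppose that $z$ $H$-defeats the order of every full epoch in the crossing that has $\alpha_k\ge\alpha_*$. Then the crossing has at least $1/\alpha_*$ steps.*

*Proof.* Call a step *inside* if it starts with $\|q\|<2$, and *outside* otherwise. In the gate, $\cos u\ge0.54$, and a step of size $\alpha$ changes $u$ by
$$\alpha\big(1-40g(\|q\|)\cos u\big).$$
This is at most $\alpha$ for an inside step and at most $-20\alpha$ for an outside step. Every step moves $q$ by at most $6\alpha\rho$. If $\|q\|\le\rho$, a step on example $i$ moves $q$ by $-\alpha\rho z_i$, up to an error of norm at most $200\alpha$.

*Epochs with $n\alpha>1/200$.* An inside step moves $q$ by at least
$$\alpha(\rho/4-200)\ge\alpha\rho/8\ge4 .$$
The next step is therefore outside. So any two or more consecutive steps of such an epoch within the crossing have negative total advance. A single step advances by at most $10^{-3}$.

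*Epochs with $n\alpha\le1/200$.* Any part of such an epoch within the crossing advances by at most $n\alpha$. Suppose the whole epoch lies in the crossing and $\alpha\ge\alpha_*$. Let $I\subseteq\{0,\dots,n-1\}$ be the set of starting times of its inside steps. If $I$ is nonempty, then $\|q\|\le2+6\rho/200\le\rho$ throughout the epoch. So for $s,t\in I$,
$$\alpha\rho\|S_t-S_s\|\le4+200n\alpha\le5,$$
which gives $\|S_t-S_s\|\le H$. The order is defeated, so $|I|<0.95n$. The epoch then advances by at most $n\alpha(0.95-20\cdot0.05)<0$.

The crossing advances by at least $1.9$. It contains at most two partial epochs, each contributing at most $1/200$. Full epochs with $\alpha\ge\alpha_*$ contribute nothing positive, and every remaining step contributes less than $\alpha_*$. ∎

The remaining lemmas construct patterns, using two conventions.

- Fix a centered $\beta\in\mathbb R^n$ with $\frac14\le|\beta_i|\le\frac12$. It can be built from pairs $\pm\frac12$ and at most one triple $(\frac12,-\frac14,-\frac14)$. Appending $\beta$ as a coordinate turns any centered family of vectors of norm at most $\frac12$ into a pattern.
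- Let $m=\lfloor n/2\rfloor$, and call $(s,s+m)$ a *test pair* for each integer $0\le s\le n/8$. There are more than $n/8$ test pairs, and they are disjoint. So a pattern $H$-defeats an order if $\|S_{s+m}-S_s\|>H$ for at least half of them.

**Lemma 3.** *For any $R$ permutations, there is a pattern in $\mathbb R^3$ that $\frac{n}{400\sqrt R}$-defeats all of them.*

*Proof.* Let $k$ be the number of test pairs. For $x\in\mathbb C^n$ with mean $\mu(x)$, put
$$v_{\sigma,s}(x)=\sum_{r=s+1}^{s+m}\big(x_{\sigma(r)}-\mu(x)\big).$$
On the open unit polydisc, consider
$$\Phi(x)=\frac1k\sum_{\sigma}\sum_{s}\log|v_{\sigma,s}(x)|+\frac Rn\sum_i\log(1-|x_i|^2).$$
The function $e^\Phi$ is continuous on the closed polydisc, is not identically zero, and vanishes on the boundary. So $\Phi$ has a maximizer $x$. Differentiating $\Phi(\lambda x)$ at $\lambda=1$ gives
$$\frac1n\sum_i\frac{2|x_i|^2}{1-|x_i|^2}=1 .$$
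By convexity, the mean of $|x_i|^2$ is at most $\frac13$.

Fix one order $\sigma$, and let $\delta=1/(2\sqrt R)$. Define a perturbation $y$ as follows. If example $i$ lies in all $k$ test windows of $\sigma$, set $y_i=\delta(1-|x_i|)$. If it lies in none, set $y_i=-\delta(1-|x_i|)$. For the at most $n/4$ other examples, set $y_i=0$. The coefficients of $v_{\sigma,s}$ are at least $\frac12$ inside its window and at most $-\frac13$ outside. Hence, for every $s$,
$$v_{\sigma,s}(y)\ge\frac{\delta n}3\Big(1-\frac1{\sqrt3}-\frac14\Big)\ge\frac n{36\sqrt R}.$$

Now average $\Phi(x+\zeta y)$ over the unit circle $|\zeta|=1$. By Jensen's formula, each term $\log|v(x+\zeta y)|$ averages to $\log\max\{|v(x)|,|v(y)|\}$. In particular, no term belonging to another order decreases.

For the second sum, write $1-|x_i+\zeta y_i|^2=(1-|x_i|^2)(1-\theta_i)$. Direct expansion shows that $|\theta_i|\le\delta\le\frac12$ and that $\theta_i$ has mean at most $\delta^2$. Since $\log(1-\theta)\ge-\theta-\theta^2$ in this range, the second sum loses at most $2R\delta^2=\frac12$ on average. Maximality of $x$ therefore gives
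$$\frac1k\sum_s\log^+\frac{n/(36\sqrt R)}{|v_{\sigma,s}(x)|}\le\frac12 .$$

As $100/36>e$, at least half of the test pairs have $|v_{\sigma,s}(x)|>n/(100\sqrt R)$. This holds for each of the $R$ orders with the same $x$. Take $z_i=\big((x_i-\mu(x))/4,\ \beta_i\big)\in\mathbb C\times\mathbb R$. ∎

**Lemma 4.** *Let $n\ge8$. Draw $\xi\in\{\pm1\}^n$ uniformly, conditioned on its mean satisfying $|\bar\xi|\le\frac12$, and set $z_i=(\xi_i-\bar\xi)/2$. Then $z$ is a pattern. For every order and every $H\ge1$, the probability that $z$ does not $H$-defeat that order is at most $2\exp(-n/(2200H^2))$.*

*Proof.* The family is centered and $\frac14\le|z_i|\le\frac34$. By Chebyshev's inequality, the conditioning event has probability at least $\frac12$. It therefore suffices to work with independent signs and double the result.

Let $\lambda=\lceil144H^2\rceil$. If $3\lambda>n$, the stated bound exceeds $1$. Otherwise, take $k=\lfloor n/(3\lambda)\rfloor\ge n/(6\lambda)$ disjoint blocks of $3\lambda$ consecutive times. Split each block into $\lambda$ triples $(t,t+\lambda,t+2\lambda)$. Call a triple *flat* if
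$$|S_{t+2\lambda}-2S_{t+\lambda}+S_t|\le2H .$$
The mean $\bar\xi$ cancels in this second difference, leaving half of a sum of $2\lambda$ independent signs. So a triple is flat with probability at most $(4H+1)/\sqrt{\pi\lambda}\le\frac14$. The fractions of flat triples in different blocks are independent.

If the order is not defeated, the prefix sums have diameter at most $H$ outside a set of at most $0.05n\le0.3k\lambda$ times. At least $70\%$ of the triples are then flat. By Hoeffding's inequality, this has probability at most
$$\exp(-2\cdot0.45^2k)\le\exp\big(-n/(2200H^2)\big).\qquad∎$$

**Lemma 5.** *Let $R\le n$. There is $D=O(\log n)$ with the following property. For every family $\mathcal P$ of at most $nR$ subsets of $[n]$, some pattern in $\mathbb R^D$ $\frac n{400\sqrt R}$-defeats every order whose prefix sets all belong to $\mathcal P$.*

*Proof.* If $n<16$, the target is below $\frac15$ and any pattern works. Otherwise set
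$$x_i=\frac{1}{\sqrt{nR}}\big(a_P(i)\big)_{P\in\mathcal P},\qquad a_P=\mathbf 1_P-\tfrac{|P|}n\mathbf 1 .$$
This family is admissible.

Take an order whose prefix sets $P_1,\dots,P_{n-1}$ lie in $\mathcal P$, and take a test pair $(s,s+m)$. For each integer $r\in[5n/8,3n/4]$, the set $P_r$ contains the whole test window. So coordinate $P_r$ of $S_{s+m}-S_s$, computed for $x$, equals
$$\frac{m(1-r/n)}{\sqrt{nR}}\ge\frac n{12\sqrt{nR}} .$$
There are at least $n/16$ such $r$. Hence $\|S_{s+m}-S_s\|\ge n/(48\sqrt R)$.

By the lemma of Johnson and Lindenstrauss (1984), for any $k\ge2$ vectors there is a linear map into dimension $O(\log k)$ that preserves their norms within a factor $2$. Apply it to the $x_i$ and to all differences
$$\sum_{i\in P}x_i-\sum_{i\in P'}x_i,\qquad P,P'\in\mathcal P\cup\{\emptyset\}.$$
These are $O(n^4)$ vectors in total. Divide the images by $4$ and append $\beta$. The result is a pattern in which every test pair of every such order is at distance at least $n/(384\sqrt R)$. ∎
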